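# BISA: A Norm-Based Pseudo Gradient Penalty Within 9/8 of the Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD on noisy corpora must merge updates of very unequal quality. EDiT does so by weighting each worker in proportion to $\exp(-G_i)$, where $G_i$ is the norm of its pseudo gradient. We ask which function of the norms is best, and how much it loses against an oracle that knows every worker's noise variance. For symmetric high-dimensional noise, the answer is a factor of exactly $9/8$. A closed-form rule, **B**oosted **I**nverse-**S**quare **A**veraging (**BISA**), attains this factor uniformly in the number of workers, the variances and the gradient. No norm-based rule does better, and exponential weights lose an unbounded factor even at their best temperature. For isotropic Gaussian noise, a finite factor is possible if and only if the dimension is at least three. We also show that Local SGD with BISA converges on smooth nonconvex losses at a rate set by the harmonic mean of the variances over workers and rounds. These variances may be unknown, unbounded and arbitrarily varying. With one gradient per worker and round, the rate is optimal for every variance schedule, even among algorithms that are told the schedule.

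## 1 Introduction

In Local SGD, workers train independently for several steps and then merge their displacements, called pseudo gradients (Douillard et al., 2023). Under uniform averaging, one worker with a poor batch can spoil the round. EDiT (Cheng et al., 2025) counters this with a pseudo gradient penalty: it drops workers with anomalous norms, weights the rest in proportion to $\exp(-G_i)$, and clips the result. The design suits large models because the weights depend on one scalar per worker, so the vectors still pass through a single all-reduce.

This raises a basic question: *how much can the norms alone achieve?* If the noise variances $v_i$ were known, the best weights would be proportional to $1/v_i$. A squared norm, however, measures $|g|^2+v_i$, where $g$ is the unknown true gradient.

This ambiguity has a cost. Suppose one update has norm 1, and many longer updates have inverse squared norms summing to 2. If the short update is pure noise, it deserves weight $1/3$. If it is pure signal, it deserves weight $1$. The norms are the same in both cases. The best compromise is weight $1/2$, which loses a factor $9/8$ either way.

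We prove that this example is the worst case in high dimension. Our contributions are the following.

- **The optimal rule.** BISA is within $9/8$ of the oracle, up to a term that vanishes with the dimension, and the constant cannot be improved (Theorem 1). EDiT's weights are not within any constant (Proposition 5).
- **The role of dimension.** For isotropic Gaussian noise in $\mathbb R^d$, the optimal factor is infinite for $d\le2$, finite for $d\ge3$, and tends to $9/8$ (Theorem 2).
- **Optimal convergence.** BISA attains a harmonic-mean rate with no bound on the variances or on their variation (Theorem 3). A lower bound matches it schedule by schedule (Theorem 4).

## 2 Related Work

Norms are widely used to screen updates, for instance in Byzantine-robust learning (Gupta et al., 2021) and spike suppression (Kumar et al., 2025). Chen et al. (2020) showed that symmetry of the noise controls the bias of clipping, and we use symmetry for the same purpose. Levy (2017) weights successive gradients by inverse powers of their norms, including the inverse square. The convergence proof of Cheng et al. (2025) takes expectations as if the weights were independent of the gradients, so it does not distinguish one weighting from another. We do not rely on it.

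Estimating a common mean under unknown variances is classical. Inverse-square weights, and the factor $d-2$ in their efficiency, go back to Bartlett (1936) and Neyman and Scott (1948). Chierichetti et al. (2014) approach the known-variance error when $d=\Omega(\log N)$. Compton and Valiant (2024) do so for $d\ge2$, up to polylogarithmic factors. Both use the full vectors, and both omit the best sample from the benchmark. Our criterion is descent rather than estimation error. It allows an exact constant against the full oracle, using only norms.

In optimization, Chen et al. (2026) allocate samples according to the nodes' noise levels. Pasechnyuk-Vilensky and Takáč (2026) optimize the weights of workers with unequal local horizons and obtain convex rates. Closest to Theorem 3, Zhang et al. (2020) adapt to unknown time-varying noise of bounded total variation. Their rate can fall polynomially short of the known-variance rate, and they ask whether the gap can be closed. Under our stronger assumption on the shape of the noise, no gap remains and no variation bound is needed. Theorem 4 builds on Carmon et al. (2020) and Arjevani et al. (2023). The noise of the latter lies along one direction, so their bound does not cover our setting.

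## 3 Method

### 3.1 Overview

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants.

An *instance* describes one synchronization. It consists of a gradient $g$ and updates $X_i=g+\xi_i$, $i=1,\dots,N$. The $\xi_i$ are independent and symmetric, meaning that $\xi_i$ and $-\xi_i$ have the same law. Their variances $v_i=\mathbb E|\xi_i|^2$ lie in $(0,\infty)$. Put

$$G_i=|X_i|,\qquad m_i=|g|^2+v_i,\qquad V=\Big(\sum_i v_i^{-1}\Big)^{-1},\qquad M=|g|^2+V.$$

The *oracle* outputs $\sum_i(V/v_i)X_i$, which has mean $g$ and second moment $M$. A *norm rule* outputs $\hat g=\sum_i c_i(G_1,\dots,G_N)X_i$, with arbitrary measurable real coefficients.

**Price.** The price of a rule on a class of instances is the infimum of those $R$ for which some $\kappa>0$ satisfies

$$\langle g,\mathbb E\hat g\rangle\ge\kappa|g|^2,\qquad \mathbb E|\hat g|^2\le R\kappa^2M \tag{1}$$

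throughout the class. On an $L$-smooth loss, (1) guarantees an expected decrease of $|g|^4/(2LRM)$ at the best outer learning rate. This is $1/R$ times the oracle's guarantee.

**High-dimensional noise.** Let $Z_i=\max\{G_i^2/m_i,\;m_i/G_i^2\}$. An instance is *$\varepsilon$-spread* if, for every $i$,

$$\|Z_i-1\|_{16}\le\varepsilon,\qquad \|\langle g,\xi_i\rangle\|_{16}\le\varepsilon|g|\sqrt{m_i}. \tag{2}$$

In words, each norm concentrates and little of the noise points along $g$. For $d\ge128$ and every $g$, Lemma 2 gives (2) with $\varepsilon=C/\sqrt d$ in two cases:

- Gaussian noise with any covariances of effective rank $\operatorname{tr}\Sigma_i/\|\Sigma_i\|_{\rm op}\ge d$;
- uniform noise on any centered spheres in $\mathbb R^d$.

### 3.2 Boosted Inverse-Square Averaging

**Weights.** BISA sets

$$a_i=G_i^{-2},\qquad W=\sum_ja_j,\qquad A=\max\Big\{\max_ja_j,\frac W8\Big\},\qquad w_i=\frac{a_i(1+a_i/A)}{\sum_ja_j(1+a_j/A)}. \tag{3}$$

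These are inverse-square weights in which the shortest updates are boosted by a factor of at most two. For $N\le8$ they reduce to $w_i\propto G_i^{-2}(1+G_{\min}^2/G_i^2)$. They are scale invariant and need only the exchange of $N$ scalars.

**Soft rollback.** To handle rounds in which every worker is noisy, we choose $\lambda\in(0,\infty]$ and output

$$\hat g=\beta\sum_iw_iX_i,\qquad \beta=\frac{W}{W+\lambda^{-2}}. \tag{4}$$

If some $G_i=0$, we output $0$. The choice $\lambda=\infty$ gives the plain weighted average. A finite $\lambda$ also acts as a clip, because $w_i\le2a_i/W$ gives

$$|\hat g|\le\frac{2\sqrt{NW}}{W+\lambda^{-2}}\le\lambda\sqrt N. \tag{5}$$

### 3.3 Local SGD with BISA

In round $t$, worker $i$ starts at $\theta_t$ and takes $\tau_{t,i}\in\{1,\dots,\tau\}$ steps

$$\theta^{(i)}_{t,p+1}=\theta^{(i)}_{t,p}-\eta\,\mathbf g^{(i)}_{t,p}\big(\theta^{(i)}_{t,p}\big).$$

The step counts may differ, as in the asynchronous variant A-EDiT. Following Wang et al. (2020), each worker divides by its step count and reports $(\theta_t-\theta^{(i)}_{t,\tau_{t,i}})/(\eta\tau_{t,i})$. Applying (4) to these vectors gives $\hat g_t$, and $\theta_{t+1}=\theta_t-\nu\hat g_t$.

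## 4 Theoretical Analysis

All proofs are in the Appendix.

### 4.1 The Price of Using Norms

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ such that the following holds on the class of $\varepsilon$-spread instances, for every $0\le\varepsilon\le\varepsilon_0$.*

1. *BISA with $\lambda=\infty$ has price at most $\frac98+C\varepsilon$, for every $N$.*
2. *For odd $N\ge3$, every norm rule has price at least $\frac98-\frac1{4(N-1)}$.*

The error term does not depend on $N$, so the first part holds even when there are so many workers that some norms are far from typical. Both inequalities in (1) add over modules. Hence, if each module satisfies (2), layer-wise BISA has the same guarantee against an oracle that chooses weights layer by layer.

### 4.2 The Role of Dimension

Consider the instances in $\mathbb R^d$ with $\xi_i\sim\mathcal N(0,v_iI/d)$. Let $R_d$ be the supremum over $N$ of the best price of a norm rule on this class.

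**Theorem 2.** *We have $R_1=R_2=\infty$. Moreover,*

$$\frac d{d-2}\le R_d\le2\Big(\frac{d+2}{d-2}\Big)^2\quad\text{for }d\ge3,\qquad\text{and}\qquad\lim_{d\to\infty}R_d=\frac98.$$

*The lower bounds $\infty$ and $d/(d-2)$ also hold for rules that see the full vectors.*

### 4.3 Convergence

Let $(\mathcal F_t)$ be a filtration to which $\theta_t$ and the counts $\tau_{t,i}$ are adapted. It may contain hidden variables, such as the quality of the current batches.

**Theorem 3.** *There are absolute $\varepsilon_0,\nu_0>0$ with the following property. Fix $\lambda\in(0,\infty)$ and $T\ge1$, and assume:*

1. *The loss $\mathcal L$ has an $L$-Lipschitz gradient, and $\mathcal L(\theta_0)-\inf\mathcal L\le F$.*
2. *If $\tau>1$, each map $\mathbf g^{(i)}_{t,p}(\cdot)$ is $L$-Lipschitz.*
3. *Given $\mathcal F_t$, the errors $\mathbf g^{(i)}_{t,p}(\theta_t)-\nabla\mathcal L(\theta_t)$ are independent and centered. Their per-worker averages form an $\varepsilon_0$-spread instance with $g=\nabla\mathcal L(\theta_t)$ and variances $v_{t,i}$.*
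4. *The learning rates satisfy $\nu=\nu_0/L$ and $0<\eta\le1/(2L\tau\sqrt{NT})$.*

*Let $V_t=(\sum_iv_{t,i}^{-1})^{-1}$ and $T_\lambda=\inf\{t:|\nabla\mathcal L(\theta_t)|\le\lambda\}$. Then Local SGD with BISA satisfies*

$$\mathbb E\sum_{t<\min(T,T_\lambda)}\frac{\lambda^2}{\lambda^2+V_t}\le C\,\frac{LF}{\lambda^2}. \tag{6}$$

For a deterministic schedule, put $S_T=\sum_{t<T}\lambda^2/(\lambda^2+V_t)$. Once $S_T\ge2CLF/\lambda^2$, a $\lambda$-stationary point has been visited with probability at least $1/2$. When all $V_t\ge\lambda^2$, this condition becomes

$$\sum_{t<T}\sum_{i}\frac1{v_{t,i}}\gtrsim\frac{LF}{\lambda^4}.$$

The usual bound for uniform averaging depends on the arithmetic mean of the $v_{t,i}$. Here the harmonic mean takes its place, so an extremely noisy batch merely contributes nothing.

No positive moments are needed across rounds. For example, take $\tau=1$ and i.i.d. rotation-invariant noise $\xi$ with $\mathbb E|\xi|^{-2}<\infty$, in dimension above an absolute constant. Include the radii in $\mathcal F_t$. They are independent of the event $\{T_\lambda>t\}$, so (6) and monotone convergence give

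$$\mathbb ET_\lambda\le\frac{(C+o(1))\,LF}{N\lambda^4\,\mathbb E|\xi|^{-2}}\qquad(\lambda\to0).$$

For $\tau=1$, the condition on $S_T$ is also necessary, up to a constant.

**Theorem 4.** *Fix $L,F,\lambda,d>0$ and any schedule $v_{t,i}>0$ with $1+S_T\le cLF/\lambda^2$. Consider any randomized algorithm that knows the schedule. In each round it queries one stochastic gradient per worker, at arbitrary points, and sees the full vectors.*

*Then there are an $L$-smooth loss with $\mathcal L(0)-\inf\mathcal L\le F$, and unbiased Gaussian oracles with variances $v_{t,i}$ and effective rank at least $d$, for which the following holds. With probability at least $1/2$, every point queried in the first $T$ rounds has $|\nabla\mathcal L|>\lambda$.*

### 4.4 Ablation Study

We compare weightings on *orthogonal instances*. In these, $\xi_i=\pm\sqrt{v_i}\,e_i$ with fair signs, where the $e_i$ are orthonormal and orthogonal to $g\ne0$. They are $0$-spread. All norms are deterministic, including that of the average, so clipping only rescales the output. Weights $w$ summing to one therefore have price at least their *loss* $(|g|^2+\sum_iw_i^2v_i)/M$.

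**Proposition 5.** *The worst-case losses on orthogonal instances with $N\ge2$ are as follows. In the two exponential rows, the set of eliminated workers may be chosen with full knowledge of the instance.*

| Weights | Worst-case loss |
|---|---|
| Uniform | $\infty$ |
| $\exp(-G_i)$, as in EDiT | at least $N$ |
| $\exp(-G_i/s)$, best $s>0$ for each instance | at least $K/144$ when $N=(4^K-1)/3$ |
| $G_i^{-2}$ (BISA without the boost) | at most $5/4$, tight as $N\to\infty$ |
| BISA | at most $9/8$, tight as $N\to\infty$ |

At a fixed temperature, exponential weights can thus forfeit the entire benefit of $N$ workers. The logarithmic bound in the third row matters only for very large $N$, but it shows that tuning cannot give a uniform guarantee.

## 5 Conclusion

For symmetric high-dimensional noise, one scalar per worker recovers $8/9$ of the oracle's guaranteed progress, and no norm rule guarantees more. The same weights, with a soft rollback, attain the optimal harmonic-mean convergence rate.

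Our results assume a common mean gradient and SGD as both inner and outer optimizer. The constant $9/8$ concerns rules that see only the current norms. Theorem 3 uses a small inner learning rate and does not show an advantage of local steps over minibatching. We have not tested BISA in language model training. Skewed noise, adaptive inner optimizers and the exact value of $R_d$ remain open.

## A Appendix

### A.1 Notation and Two Lemmas

Put $p_i=a_i/W$, $h_i=1+a_i/A\in[1,2]$ and $U=\sum_ia_ih_i$. A bar means evaluation at $\bar a_i=1/m_i$. We repeatedly use the identity $(\sum_ix_i^{-1})^{-1}=\min_{\sum w_i=1}\sum_iw_i^2x_i$. Together with $v_i\le m_i$, and with the oracle weights as a test vector, it gives

$$V\le1/\bar W\le M. \tag{7}$$

For fixed $m_i>0$ and $0\le\gamma\le\min_im_i$, define

$$Q(w,\gamma)=\gamma+\sum_iw_i^2(m_i-\gamma),\qquad Q^*(\gamma)=\min_{\sum w_i=1}Q(w,\gamma).$$

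At $\gamma=|g|^2$, the first is the second moment of $\sum_iw_iX_i$ for fixed weights summing to one, and the second equals $M$.

**Lemma 1.** *(a) $Q(\bar w,\gamma)\le\frac98Q^*(\gamma)$ for all $\gamma\in[0,\min_im_i]$.*

*(b) If $N=2k+1$ and $m=(1,k,\dots,k)$, then*

$$\liminf_{\delta\downarrow0}\ \inf_{\sum w_i=1}\ \max_{\gamma\in\{\delta,1-\delta\}}\frac{Q(w,\gamma)}{Q^*(\gamma)}\ge\frac98-\frac1{8k}.$$

*Proof.* (a) Drop the bars and scale so that $m_1=\min_im_i=1$. The function $Q(w,\cdot)$ is affine and $Q^*$ is concave, so it suffices to check the two endpoints.

At $\gamma=0$ we use the argument of Kantorovich's inequality. Let $H=\sum_ip_ih_i$. Since $h_i^2\le3h_i-2$,

$$\frac{Q(w,0)}{Q^*(0)}=\frac{\sum_ip_ih_i^2}{H^2}\le\frac{3H-2}{H^2}\le\frac98.$$

At $\gamma=1$ we have $Q^*(1)=1$. Since $A\ge1$, we have $h_i(1-a_i)\le1$, and so

$$Q(w,1)-1=\frac{\sum_{i\ge2}a_ih_i^2(1-a_i)}{U^2}\le\frac{U-h_1}{U^2}.$$

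If $A=1$, then $h_1=2$ and $(U-2)/U^2\le1/8$. Otherwise $U\ge W>8$, and the same bound holds.

(b) Near-minimizers stay bounded as $\delta\downarrow0$, and $Q^*$ is continuous, so it suffices to treat $\delta=0$. Put $x=1-w_1$, so that $\sum_{i\ge2}w_i^2\ge x^2/(2k)$. If $x\le1/2$, the ratio at $\gamma=0$ is at least $3((1-x)^2+x^2/2)\ge9/8$. If $x\ge1/2$, the ratio at $\gamma=1$ is at least $1+x^2(k-1)/(2k)\ge9/8-1/(8k)$. ∎

**Lemma 2.** *Let $v=\mathbb E|\xi|^2$, $m=|g|^2+v$ and $Y=|g+\xi|^2/m$. If $\xi$ is centered Gaussian with effective rank at least $d$, then*

$$\mathbb EY^{-q}\le\prod_{j=1}^q\frac d{d-2j}\qquad\text{for integers }1\le q<d/2. \tag{8}$$

*For $d\ge128$, such noise satisfies (2) with $\varepsilon=C/\sqrt d$, and so does uniform noise on a centered sphere in $\mathbb R^d$.*

*Proof.* Let $s_k\le v/d$ be the eigenvalues of the covariance $\Sigma$, and let $g_k$ be the coordinates of $g$ in an eigenbasis. Using concavity of the logarithm twice,

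$$
\begin{aligned}
-\log\mathbb Ee^{-u|g+\xi|^2}&=\sum_k\Big[\tfrac12\log(1+2us_k)+\frac{ug_k^2}{1+2us_k}\Big]\\
&\ge\frac d2\log\Big(1+\frac{2uv}d\Big)+\frac{u|g|^2}{1+2uv/d}\ \ge\ \frac d2\log\Big(1+\frac{2um}d\Big).
\end{aligned}
$$

Integrating the resulting bound on the Laplace transform against $u^{q-1}$ gives (8).

Next, $\operatorname{Var}Y=(4g^\top\Sigma g+2\operatorname{tr}\Sigma^2)/m^2\le2/d$. Gaussian hypercontractivity for quadratic polynomials gives $\|Y-1\|_{32}\le C/\sqrt d$. Since $\max(Y,1/Y)-1\le|Y-1|(1+1/Y)$, Hölder's inequality proves the first part of (2). The second follows from $g^\top\Sigma g\le|g|^2v/d$.

For the sphere, $Y=1+bu$ with $0\le b\le1$, and $\langle g,\xi\rangle=|g|\sqrt v\,u$. Here $u$ has density proportional to $(1-u^2)^{(d-3)/2}$. Thus $\|u\|_{32}\le C/\sqrt d$ and $\|1/Y\|_{32}\le2\|(1-u^2)^{-1}\|_{32}\le C$. We conclude as before. ∎

### A.2 Proof of Theorem 1

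For part 2, use the orthogonal instances with $m=(1,k,\dots,k)$ and $|g|^2=\gamma\in(0,1)$. Their norms do not depend on $\gamma$, so a norm rule uses the same coefficients on all of them. By (1), $\sum_ic_i\ge\kappa$, and $w=c/\sum_ic_i$ satisfies $Q(w,\gamma)\le RQ^*(\gamma)$. Lemma 1(b) gives the bound.

Part 1 is the case $\lambda=\infty$ of the next lemma.

**Lemma 3.** *On an $\varepsilon$-spread instance with $\varepsilon\le1$, the output (4) satisfies*

$$\langle g,\mathbb E\hat g\rangle\ge(1-C\varepsilon)\bar\beta|g|^2,\qquad \|\hat g\|_2\le\big(\sqrt{9/8}+C\varepsilon\big)\bar\beta\sqrt M.$$

*Proof.* **Step 1: stability of the coefficients.** Write

$$c_i=\beta w_i=\alpha_1a_i+\alpha_2a_i^2,\qquad \alpha_1=\frac\beta U,\qquad \alpha_2=\frac\beta{UA}.$$

Since $W/8\le A\le W\le U\le2W$, we have $\alpha_kW^k/\beta\in[1/2,8]$ for $k=1,2$.

Consider a Lipschitz path of positive vectors $a$, and put $\sigma=\sum_j|\dot a_j|$. Almost everywhere, $|\dot W|\le\sigma$, $|\dot A|\le\sigma$ and $|\dot\beta|/\beta\le\sigma/W$. Also $|\dot U|\le(3+\sum_ja_j^2/A^2)\sigma\le11\sigma$. Hence

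$$\frac{|\dot\alpha_k|}{\alpha_k}\le\frac{20\sigma}W,\qquad \frac{|\dot c_i|}{c_i}\le2\frac{|\dot a_i|}{a_i}+20\sum_jp_j\frac{|\dot a_j|}{a_j}. \tag{9}$$

Let $Z=\sum_i\bar p_iZ_i$. Minkowski's inequality gives $\|Z-1\|_{16}\le\varepsilon$, whatever $N$ is. We have $\sum_i|a_i-\bar a_i|\le(Z-1)\bar W$ and $1/Z\le W/\bar W\le Z$, the lower bound by Jensen's inequality. It follows that

$$\beta\ge\bar\beta/Z,\qquad \beta/W\le Z\bar\beta/\bar W,\qquad p_i\le ZZ_i\bar p_i,\qquad c_i\le2ZZ_i\bar\beta\bar p_i, \tag{10}$$

and that $\alpha_k\le16Z^2\bar\alpha_k$. Integrating (9) along the segment from $\bar a$ to $a$ gives $|\log(\alpha_k/\bar\alpha_k)|\le20Z(Z-1)$. Since $|x-y|\le\max(x,y)|\log(x/y)|$ for $x,y>0$,

$$\|\alpha_k-\bar\alpha_k\|_4\le C\bar\alpha_k\|Z^3(Z-1)\|_4\le C\varepsilon\bar\alpha_k. \tag{11}$$

**Step 2: the mean.** Fix $i$, and let a prime denote replacing $\xi_i$ by $-\xi_i$. This preserves the joint law. Since $G_i^2-G_i'^2=4\langle g,\xi_i\rangle$,

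$$\ell_i:=|\log(a_i/a_i')|\le4(Z_i+Z_i')\,|\langle g,\xi_i\rangle|/m_i. \tag{12}$$

By (9), $|c_i-c_i'|\le22(c_i+c_i')\ell_i$. Symmetry, (10), (12) and Hölder's inequality give

$$\big|\mathbb E[c_i\langle g,\xi_i\rangle]\big|=\tfrac12\big|\mathbb E[(c_i-c_i')\langle g,\xi_i\rangle]\big|\le22\,\mathbb E\big[c_i\ell_i|\langle g,\xi_i\rangle|\big]\le C\varepsilon^2\bar\beta\bar p_i|g|^2.$$

Now $\langle g,\hat g\rangle=\beta|g|^2+\sum_ic_i\langle g,\xi_i\rangle$, and $\mathbb E\beta\ge\bar\beta\,\mathbb E(1/Z)\ge(1-\varepsilon)\bar\beta$. This proves the first claim.

**Step 3: the second moment.** Put $B_k=\sum_ia_i^kX_i$ and $\tilde B_k=\sum_i\bar a_i^kX_i$. Both are sums of independent vectors, and $\hat g=\alpha_1B_1+\alpha_2B_2$. We compare $\hat g$ with

$$\tilde g=\bar\alpha_1\tilde B_1+\bar\alpha_2\tilde B_2=\bar\beta\sum_i\bar w_iX_i.$$

Lemma 1(a) gives $\|\tilde g\|_2\le\sqrt{9/8}\,\bar\beta\sqrt M$.

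Write $B_k-\tilde B_k=\sum_i\bar a_i^kD_i$, where $D_i=((m_ia_i)^k-1)X_i$. Since $|D_i|\le(Z_i^2-1)\sqrt{m_iZ_i}$, we have $\|D_i\|_4\le C\varepsilon\sqrt{m_i}$. By symmetry,

$$\mathbb ED_i=g\,\mathbb E[(m_ia_i)^k-1]+\tfrac12\mathbb E\big[\big((m_ia_i)^k-(m_ia_i')^k\big)\xi_i\big].$$

The difference of powers is at most $2(Z_i+Z_i')^2\ell_i$ in absolute value, and $|\xi_i|\le\sqrt{m_i(Z_i+Z_i')}$. So (2) and (12) give $|\mathbb ED_i|\le C\varepsilon|g|$.

For independent vectors $Y_i$, centering and expanding the fourth power gives

$$\Big\|\sum_iY_i\Big\|_4\le\sum_i|\mathbb EY_i|+C\Big(\sum_i\|Y_i\|_4^2\Big)^{1/2}.$$

Here $\sum_i\bar a_i^k\le\bar W^k$, and $\sum_i\bar a_i^{2k}m_i\le\bar W^{2k-1}\le\bar W^{2k}M$ by (7). Therefore

$$\|B_k-\tilde B_k\|_4\le C\varepsilon\bar W^k\sqrt M,\qquad \|\tilde B_k\|_4\le C\bar W^k\sqrt M.$$

Together with (11) and $\bar\alpha_k\bar W^k\le8\bar\beta$, this yields

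$$\|\hat g-\tilde g\|_2\le\sum_{k=1}^2\Big(\|\alpha_k-\bar\alpha_k\|_4\|B_k\|_4+\bar\alpha_k\|B_k-\tilde B_k\|_2\Big)\le C\varepsilon\bar\beta\sqrt M.\qquad∎$$

### A.3 Proof of Theorem 2

**Upper bound for $d\ge3$.** Use the weights $p_i=a_i/W$. For $X\sim\mathcal N(g,sI)$, an independent $\chi_2^2$ and bounded $\psi$, there is a classical identity (see Judge and Bock, 1978):

$$\mathbb E[X\psi(|X|^2)]=g\,\mathbb E\psi(|X|^2+s\chi_2^2). \tag{13}$$

For $\psi(r)=e^{-ur}$ it follows by completing the square. Uniqueness of Laplace transforms gives the general case.

Let $a_i^+=(G_i^2+v_i\chi^2_{2,i}/d)^{-1}\le a_i$, with independent $\chi^2_{2,i}$. By (13), $\mathbb E[p_iX_i]=\kappa_ig$. Jensen's inequality and (8) give

$$\kappa_i=\mathbb E\frac1{1+(a_i^+)^{-1}\sum_{j\ne i}a_j}\ge\frac1{1+\frac{d+2}{d-2}\,m_i\sum_{j\ne i}\bar a_j}\ge\frac{d-2}{d+2}\,\bar p_i.$$

So we may take $\kappa=(d-2)/(d+2)$.

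The diagonal terms of $\mathbb E|\hat g|^2$ sum to $\mathbb E(1/W)\le\mathbb E\sum_i\bar p_i^2G_i^2=1/\bar W$. For $i\ne j$, applying (13) to both vectors gives

$$\mathbb E[p_ip_j\langle X_i,X_j\rangle]=|g|^2\,\mathbb E\frac{a_i^+a_j^+}{(a_i^++a_j^++\sum_{l\ne i,j}a_l)^2}\le|g|^2\,\mathbb E\frac{a_i^+a_j^+}{(\sum_la_l^+)^2}.$$

These terms sum to at most $|g|^2$. By (7), $\mathbb E|\hat g|^2\le2M$, which proves the bound.

**Lower bound for fixed $d$.** Suppose that for every $N$ some function $\hat g(X_1,\dots,X_N)$ satisfies (1) with the same $R$. Rescale it so that $\kappa=1$.

Draw $s_i=v_i/d$ independently and uniformly from $[\delta,1]$, where $\delta<1/2$. The noise then has density $q=(1-\delta)^{-1}\int_\delta^1\varphi_s\,ds$, where $\varphi_s$ is the density of $\mathcal N(0,sI)$. Let $J=\int|\nabla q|^2/q$.

Fix a coordinate $k$, and choose the sign for which $\pm\mathbb E_0\hat g_k\le0$. Let $g$ be $\pm u$ times the $k$-th basis vector, with $u>0$. By (1) and Cauchy–Schwarz,

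$$u^2\le(\mathbb E_g\hat g_k-\mathbb E_0\hat g_k)^2\le\mathbb E_0\hat g_k^2\cdot\chi^2(P_g\|P_0)=\mathbb E_0\hat g_k^2\cdot\big(NJu^2/d+o(u^2)\big).$$

The expansion as $u\to0$ follows from dominated convergence, since $|\nabla\log q(x)|\le|x|/\delta$ and $q$ has Gaussian tails. Summing over $k$ gives

$$\frac{d^2}{NJ}\le\mathbb E_0|\hat g|^2\le R\,\mathbb E\frac d{\sum_is_i^{-1}}.$$

Letting $N\to\infty$ yields $R\ge d\log(1/\delta)/((1-\delta)J)$.

By the heat equation, $(1-\delta)\Delta q=2(\varphi_1-\varphi_\delta)$. Also $\frac12(2\pi)^{-d/2}e^{-|x|^2}\le q(x)\le q(0)$. Integrating by parts, as $\delta\to0$,

$$(1-\delta)J=2\int(\varphi_\delta-\varphi_1)\log q\le2\log q(0)+O(1)=\big((d-2)_++o(1)\big)\log(1/\delta).$$

Thus $R\ge d/(d-2)$ for $d\ge3$, and no finite $R$ exists for $d\le2$.

**The limit.** Theorem 1 and Lemma 2 give $\limsup_dR_d\le9/8$. Conversely, suppose that $R_d<R$ for infinitely many $d$. Fix $N=2k+1$, $m^0=(1,k,\dots,k)$ and $\delta\in(0,1/2)$. For each such $d$, take a norm rule satisfying (1) with $\kappa=1$.

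For each $\gamma\in\{\delta,1-\delta\}$, consider the following experiment. Fix $g$ with $|g|^2=\gamma$. Draw the $m_i$ independently and uniformly from $[m_i^0,m_i^0+d^{-1/4}]$. Set $\xi_i=\sqrt{(m_i-\gamma)/d}\,z_i$ with independent standard Gaussian $z_i$.

Given $z_i$, the map

$$m_i\mapsto G_i^2=\gamma+2\sqrt{(m_i-\gamma)/d}\,\langle g,z_i\rangle+(m_i-\gamma)|z_i|^2/d$$

is within $O_P(d^{-1/2})$ of the identity in $C^1$. By a change of variables, the laws of $G_i^2$ and $m_i$ are $o(1)$ apart in total variation. We can therefore couple the pairs $(m,G)$ of the two experiments so that the norms agree with probability $1-o(1)$. We then draw the $X_i$ from their conditional laws.

The vector $b_i=\mathbb E[X_i\mid m_i,G_i]$ is parallel to $g$ by rotational symmetry, so $\mathbb E|b_i-g|^2=O(1/d)$. Let $E$ be the event that the norms agree and that all $|b_i-g|$ and $|G_i^2-m_i|$ are at most $d^{-1/4}$ in both experiments. Then $\mathbb P(E)\to1$. Uniformly on $E$,

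$$\mathbb E\big[|\hat g|^2\mid m,G\big]=\Big|\sum_ic_ib_i\Big|^2+\sum_ic_i^2(G_i^2-|b_i|^2)=(1+o(1))\Big[\gamma\Big(\sum_ic_i\Big)^2+\sum_ic_i^2(m_i^0-\gamma)\Big].$$

By (1), the coefficient vector $c\mathbf 1_E$ is bounded in $L^2$. It is the same in both experiments. Let $c^*$ be a subsequential limit of its mean.

Cauchy–Schwarz gives $\mathbb E[\hat g\mathbf 1_{E^c}]\to0$, so the first part of (1) implies $\sum_ic_i^*\ge1$. By the second part and Jensen's inequality, $w=c^*/\sum_ic_i^*$ satisfies $Q(w,\gamma)\le RQ^*(\gamma)$ at $m^0$ for both values of $\gamma$. Letting $\delta\to0$ and then $k\to\infty$ in Lemma 1(b) gives $R\ge9/8$. ∎

### A.4 Proof of Theorem 3

Condition on $\mathcal F_t$ and drop the index $t$ where possible. Put $\rho=\eta\tau L$, so that $\rho\le1/2$ and $N\rho^2\le1/T$.

Worker $i$ reports $X_i+e_i$. Here $X_i=g+\xi_i$ is the average of its stochastic gradients at $\theta_t$, and $e_i$ is the drift. Let $\hat g$ be the output (4) on the $X_i$, and let $\check g$ be the actual output.

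**Drift.** If $\tau=1$, then $e_i=0$. In general, by conditional Jensen, each partial sum of the worker's errors has $L^8$ norm at most $\tau\|\xi_i\|_8$. The quantity $b=\max_p\|\theta^{(i)}_{t,p}-\theta_t\|_8$ is finite by induction, and it satisfies

$$b\le\eta\tau(|g|+\|\xi_i\|_8)+\rho b.$$

Since $|\xi_i|\le|g|+\sqrt{m_iZ_i}$, we get $\|e_i\|_8\le Lb\le C\rho\sqrt{m_i}$. Thus $r_i=|e_i|/G_i$ satisfies $\|r_i\|_4\le C\rho$. The event $E=\{\max_ir_i\le1/2\}$ has $\mathbb P(E^c)\le CN\rho^4$.

On $E$, follow the path $X_i+se_i$ for $0\le s\le1$. Along it, each $a_i$ stays within a factor $4$ of its initial value, and $|\dot a_i|/a_i\le4r_i$. By (9) and (10),

$$|\check g-\hat g|\le C\beta\sum_ip_iG_i\Big(r_i+\sum_jp_jr_j\Big)\le C\bar\beta Z\sum_i\bar p_i\sqrt{m_iZ_i}\,\Big(r_i+Z\sum_j\bar p_jZ_jr_j\Big).$$

By Hölder's inequality and $\bar\beta/\bar W\le\lambda^2$, the right side has $L^2$ norm at most

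$$C\rho\bar\beta\sum_i\bar p_i\sqrt{m_i}\le C\rho\bar\beta\sqrt{N/\bar W}\le C\lambda\rho\sqrt{N\bar\beta}.$$

On $E^c$, (5) bounds the difference by $2\lambda\sqrt N$. Combining the two cases,

$$\|\check g-\hat g\|_2\le C\lambda\Big(\sqrt{\bar\beta/T}+1/T\Big). \tag{14}$$

**Descent.** Suppose $|g|>\lambda$. By (7), $\bar\beta V\le\lambda^2$, so $\bar\beta M\le2|g|^2$. For small $\varepsilon_0$, Lemma 3, (14) and Young's inequality give

$$\langle g,\mathbb E\check g\rangle\ge\Big(\frac{\bar\beta}2-\frac CT\Big)|g|^2,\qquad \mathbb E|\check g|^2\le C\Big(\bar\beta+\frac1T\Big)|g|^2.$$

Let $F_t=\mathcal L(\theta_t)-\inf\mathcal L$, so that $|g|^2\le2LF_t$. For small $\nu_0$, smoothness yields

$$\mathbb E[F_{t+1}\mid\mathcal F_t]\le\Big(1+\frac1T\Big)F_t-\frac\nu4\bar\beta|g|^2. \tag{15}$$

By (7) again,

$$\bar\beta|g|^2=\frac{\lambda^2|g|^2}{\lambda^2+1/\bar W}\ge\frac{\lambda^2|g|^2}{\lambda^2+|g|^2+V_t}\ge\frac{\lambda^2}2\cdot\frac{\lambda^2}{\lambda^2+V_t}.$$

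Apply (15) to the nonnegative process $(1+1/T)^{-t}F_{\min(t,T_\lambda)}$ and telescope. Since $(1+1/T)^T\le e$, the left side of (6) is at most $8eF/(\nu\lambda^2)$. ∎

### A.5 Proof of Theorem 4

We use the chain function of Carmon et al. (2020). With $y_0=1$, it is

$$\Gamma(y)=\sum_{l=1}^K\big[\Psi(-y_{l-1})\Phi(-y_l)-\Psi(y_{l-1})\Phi(y_l)\big].$$

Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}du$. The smooth function $\Psi$ vanishes for $s\le1/2$ and equals $\exp(1-(2s-1)^{-2})$ otherwise. By Lemma 2 of Arjevani et al. (2023):

- $\Gamma(0)-\inf\Gamma\le12K$;
- $\nabla\Gamma$ is $152$-Lipschitz, and $|\partial_l\Gamma|\le23$ for all $l$;
- if $|y_K|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_j\Gamma(y)|>1$.

**The loss.** We apply the soft projection of Carmon et al. block by block. Let $x=(x_1,\dots,x_K)\in(\mathbb R^D)^K$, and let $z_1,\dots,z_K$ be independent uniform unit vectors in $\mathbb R^D$. Define

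$$\pi(u)=\frac u{\sqrt{1+|u|^2/240^2}},\qquad y_l=\langle z_l,\pi(x_l)\rangle,\qquad f(x)=\Gamma(y)+\frac{|x|^2}{10}.$$

Block $l$ of $\nabla f$ is $\partial_l\Gamma(y)\,\pi'(x_l)z_l+x_l/5$. The Jacobian $\pi'(u)$ is symmetric, with eigenvalues $s$ and $s^3$ for $s=(1+|u|^2/240^2)^{-1/2}$. It is also Lipschitz with an absolute constant. Hence $f$ is $\ell$-smooth for an absolute $\ell$.

Suppose $|y_K|\le1$, and take $j$ as above. If $|x_j|\ge120$, block $j$ of $\nabla f$ has norm at least $24-23=1$. Otherwise, its inner product with $z_j$ has absolute value at least $(4/5)^{3/2}-\frac15(5/4)^{1/2}>1/3$. In both cases $|\nabla f|>1/3$.

Now set

$$\mathcal L(\theta)=\frac{9\ell\lambda^2}Lf\Big(\frac{L\theta}{3\ell\lambda}\Big),\qquad K=\Big\lfloor\frac{LF}{108\ell\lambda^2}\Big\rfloor.$$

This loss is $L$-smooth and has initial gap at most $F$. It satisfies $|\nabla\mathcal L|>\lambda$ whenever $|y_K|\le1$.

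**The oracles.** The *progress* of a query is $r=\max\{l\ge0:|y_l|>1/2\}$. Oracle $(t,i)$ adds isotropic Gaussian noise of total variance $v_{t,i}$ on the blocks $\{r,r+1\}\cap\{1,\dots,K\}$. Its effective rank is at least $D$, and its variance per noisy coordinate is at least $v_{t,i}/(2D)$.

**Windows.** Let $\omega\le1$ be a small absolute constant. Split the $T$ rounds into consecutive windows, closing a window as soon as its sum of $\lambda^2/V_t$ exceeds $\omega$. By subadditivity of $u/(1+u)$, each closed window contributes at least $\omega/2$ to $S_T$. For small $c$, there are therefore at most $K$ windows.

Call a query in window $k$ *bad* if $|y_j|>1/2$ for some $j\ge k$. If no query is bad, every queried gradient exceeds $\lambda$ in norm.

Fix a round $t$ in window $k$, a worker, and an index $j\ge k$. We bound the probability that this query has $|y_j|>1/2$ while no query of an earlier round is bad. Condition on the algorithm's seed and on all $z_l$ with $l\ne j$. Define two joint laws of $z_j$ and the answers before round $t$:

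- under $P_0$, every answer is generated with $z_j$ replaced by $0$;
- under $P_1$, only bad queries are answered in this way, and the others are answered by the true oracle.

The law $P_1$ agrees with the true experiment until the first bad query.

At an earlier query that is not bad, $|y_j|\le1/2$. Replacing $z_j$ by $0$ therefore changes neither the progress nor the covariance. Since $\Psi$ and $\Psi'$ vanish on $[-1/2,1/2]$, the mean changes only if the progress is $j-1$. That requires $j=k$ and a query in window $k$. The change then has norm at most $C\lambda$ and lies in the noisy blocks $j-1$ and $j$.

A Gaussian shift $\mu$ at coordinate variance $s$ has a likelihood ratio with second moment $e^{|\mu|^2/s}$. The earlier rounds of window $k$ have $\sum\lambda^2/V_{t'}\le\omega$. By successive conditioning,

$$\mathbb E_{P_0}(dP_1/dP_0)^2\le e^{C\omega D}.$$

Under $P_0$, the query is independent of $z_j$, and $|\pi|\le240$. The spherical cap bound gives $P_0(|y_j|>1/2)\le2e^{-D/(2\cdot480^2)}$. By Cauchy–Schwarz, for a small absolute $\omega$, the probability $P_1(|y_j|>1/2)$ is exponentially small in $D$.

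Take a union bound over the at most $TNK$ choices. For large $D\ge d$, a bad query occurs with probability at most $1/2$. By averaging, the same holds for some fixed $z_1,\dots,z_K$. ∎

### A.6 Proof of Proposition 5

**Uniform weights.** Let one variance tend to infinity while the others stay fixed.

**Fixed temperature.** Take $|g|=1$ and $G_i=u^2+iu$, and let $u\to\infty$. On any nonempty retained set, the weights concentrate on one worker. All the variances are asymptotically equal, so the loss tends to $N$.

**Best temperature.** For $k=0,\dots,K-1$, take $4^k$ workers of norm $2^k$. Then $V\le1/K$. Suppose a fraction $b_k$ of group $k$ is retained. With $x_k=4^ke^{-2^k/s}$ and $B=\sum_kb_kx_k^2$, we have

$$\sum_iw_i^2m_i=\frac B{(\sum_kb_kx_k)^2}.$$

The ratio $x_{k+1}/x_k=4e^{-2^k/s}$ is decreasing in $k$, and it lies in $(1/2,2)$ for at most two values of $k$. The indices therefore split into at most three runs, on each of which $x_k$ either at least doubles at every step or at least halves at every step.

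Since $b_kx_k\le\min(x_k,B/x_k)$, each run contributes at most $4\sqrt B$ to $\sum_kb_kx_k$. Hence $\sum_iw_i^2m_i\ge1/144$. With $\gamma=|g|^2<1$, the loss is at least $(1-\gamma)/(144(\gamma+1/K))$. This tends to $K/144$ as $\gamma\to0$.

**Inverse-square weights.** Argue as in Lemma 1(a). The ratio is $1$ at $\gamma=0$. At $\gamma=1$ it is

$$1+\frac{\sum_{i\ge2}a_i(1-a_i)}{W^2}\le1+\frac{W-1}{W^2}\le\frac54.$$

For $N=k+1$ and $m=(1,k,\dots,k)$, the loss tends to $5/4-1/(4k)$ as $\gamma\to1$.

**BISA.** Both claims follow from Lemma 1. For even $N$, add one worker whose norm tends to infinity. ∎
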